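\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\SC}{n^{\star}}
\newcommand{\JS}{\operatorname{JS}}
\newcommand{\LDP}{\operatorname{LDP}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Hel}{H_{\frac12}}

\title{A Short Proof of the Sample Complexity Bounds for\\ Locally Private Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Hirche and Rouz\'e bounded the number of copies needed to discriminate two quantum states when each copy first passes through a locally differentially private channel. Their two converse bounds, one in the trace distance and one in a Hellinger divergence, come from two separate chains of inequalities for quantum $f$-divergences. We derive both from one elementary estimate on the fidelity of the outputs. For equal priors the whole proof uses only three textbook properties of the fidelity, and the same idea covers unequal priors. The argument also improves the constants and gives the Hellinger bound the dependence on the privacy parameter that is known in the classical case.
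\end{abstract}

\section{Introduction}

Suppose that a system is prepared in the state $\rho$ with probability $p$ and in the state $\sigma$ otherwise. The best test for the preparation fails with probability
\begin{align}
 p_e(\rho,\sigma,p)=\min_{0\le M\le I}\big\{p\tr[(I-M)\rho]+(1-p)\tr[M\sigma]\big\}.
\end{align}
The sample complexity $\SC(\rho,\sigma,p,\delta)$ is the least $n$ with $p_e(\rho^{\otimes n},\sigma^{\otimes n},p)\le\delta$. A quantum channel $\cA$ is $\epsilon$-locally differentially private \cite{HRS}, written $\cA\in\LDP_\epsilon$, if
\begin{align}\label{eq:LDP}
 \cA(\omega)\le e^\epsilon\cA(\omega')\qquad\text{for all states }\omega,\omega'.
\end{align}
In the private problem such a channel acts on every copy, after which the outputs may be measured jointly:
\begin{align}
 \SC_\epsilon(\rho,\sigma,p,\delta):=\inf_{\cA\in\LDP_\epsilon}\SC(\cA(\rho),\cA(\sigma),p,\delta).
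\end{align}
Throughout, we abbreviate
\begin{align*}
 T:=\tfrac12\|\rho-\sigma\|_1,\qquad \kappa:=\frac{e^\epsilon-1}{e^\epsilon+1}.
\end{align*}
The main result of Cheng, Hirche and Rouz\'e \cite[Eq.~(1.6)]{CHR}, a quantum counterpart of \cite[Lemma 2]{AZ}, is
\begin{align}\label{eq:main}
 \max\left\{\frac{\log 2.5}{2\kappa\Hel(\rho\|\sigma)},\ \frac{16}{25}\frac{e^\epsilon}{(e^\epsilon-1)^2T^2}\right\}
 \le\SC_\epsilon(\rho,\sigma,0.5,0.1)\le\frac{2\log5}{\kappa^2T^2}.
\end{align}
Its extension to priors $p\in(0,\frac12]$ \cite[Eq.~(1.7)]{CHR} is
\begin{align}\label{eq:prior}
 \max\left\{\frac3{16}\frac{p\log p^{-1}}{\kappa\JS_p(\rho\|\sigma)},\ \frac9{16}\frac{e^\epsilon}{(e^\epsilon-1)^2T^2}\right\}
 \le\SC_\epsilon\Big(\rho,\sigma,p,\frac p4\Big)\le\frac{2\log(4/p)}{\kappa^2T^2}.
\end{align}
The divergences $\Hel$ and $\JS_p$ are recalled in Section~\ref{sec:prelim}. We give a short proof of both statements.

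The work lies in the converses, which are proved separately in \cite{CHR}. The Hellinger term comes from a contraction coefficient. This is bounded through a reduction to orthogonal pure inputs, a reverse Pinsker inequality, an optimization over binary distributions, and a comparison of contraction coefficients from \cite{HT}. The trace distance term comes from an operator integral for the quantum $\chi^2$ divergence, operator convexity, a second reverse Pinsker inequality, and a comparison of $\chi^2$ with the relative entropy. Nuradha and Wilde \cite{NW} reach the contraction coefficient more directly, and it has since been refined \cite{NGH} and combined with a fidelity-achieving measurement \cite{SW}. That route shortens the Hellinger converse, but a contraction coefficient for the trace distance does not by itself give the order $T^{-2}$.

Our proof replaces both chains by two observations.
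\begin{enumerate}
\item The fidelity is attained by a measurement on one copy, and it is also multiplicative. A scalar estimate on the outcomes of that measurement therefore controls all joint tests. Privacy bounds the difference of the two outcome distributions by a multiple of $T$ twice, once in total and once relative to each probability. The product of the two bounds gives the $T^{-2}$ converse.
\item The Hellinger converse needs no argument of its own. For strong privacy it follows from the $T^{-2}$ converse, because $T^2\le\Hel$. For weak privacy it follows from the converse without privacy.
\end{enumerate}
Nothing is lost in this way. The constant $\frac{16}{25}$ improves to $\frac85$, and the Hellinger and Jensen--Shannon bounds improve from order $\kappa^{-1}$ to order $\kappa^{-2}$. For the Hellinger bound this is the classical order \cite{AZ}, which was not reached in \cite{CHR}.

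The scalar estimate is a variant of the argument of Duchi, Jordan and Wainwright \cite[Theorem 1]{DJW}. The closest quantum work is that of Angrisani and Kashefi \cite[Lemma 3.1 and Corollary 3.2]{AK}, who adapt that argument to the measured relative entropy and combine it with Pinsker's inequality. That quantity is not additive, so bounding it does not directly control joint tests. The inequalities in Lemma~\ref{lem:privacy} are also known in substance. The first is \cite[Proposition 4.5]{CHR} and \cite[Theorem 2]{NW}. The second, in the cases we use, appears for measurements in \cite{AK} and follows from \cite[Theorem 1]{NGH}. We prove both directly from \eqref{eq:LDP}. The achievability proof is that of \cite{CHR}, with an added step for rounding $n$ to an integer. Our contribution is the short route through the converses.

\medskip
\noindent\textit{Note:} In \cite[Eq.~(1.7)]{CHR} the factor $e^\epsilon-1$ in the second term of \eqref{eq:prior} is printed without its square. This is a misprint: the derivation there produces the square, and the inequality is false without it. Appendix~\ref{app} gives an example and comments on the range of $p$.

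\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All systems are finite dimensional and logarithms are natural. We write $X_+$ for the positive part of a Hermitian matrix or a real number. We assume $\epsilon>0$ and $\rho\ne\sigma$, since otherwise every term of \eqref{eq:main} and \eqref{eq:prior} is $+\infty$. Then $0<\kappa<1$ and
\begin{align}\label{eq:kappa}
 e^\epsilon=\frac{1+\kappa}{1-\kappa},\qquad e^\epsilon-1=\frac{2\kappa}{1-\kappa}.
\end{align}

\subsection{Divergences and fidelity}
Let $E_\gamma(\rho\|\sigma):=\tr(\rho-\gamma\sigma)_+$. Thus $T=E_1(\rho\|\sigma)$, and \eqref{eq:LDP} is the condition $E_{e^\epsilon}(\cA(\omega)\|\cA(\omega'))=0$ used in \cite{CHR}. The least possible sum of the two error probabilities of a test is $1-E_1$, so for $p\le\frac12$,
\begin{align}\label{eq:pe}
 p\big(1-E_1(\rho\|\sigma)\big)\le p_e(\rho,\sigma,p)\le(1-p)\big(1-E_1(\rho\|\sigma)\big).
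\end{align}
The Hellinger divergence in \eqref{eq:main} is that of \cite{HT},
\begin{align}\label{eq:H}
 \Hel(\rho\|\sigma):=\frac12\int_1^\infty\gamma^{-3/2}\big(E_\gamma(\rho\|\sigma)+E_\gamma(\sigma\|\rho)\big)\,d\gamma.
\end{align}
With $D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$ and $\mu:=p\rho+(1-p)\sigma$, the Jensen--Shannon divergence is
\begin{align}\label{eq:JS}
 \JS_p(\rho\|\sigma):=pD(\rho\|\mu)+(1-p)D(\sigma\|\mu)=S(\mu)-pS(\rho)-(1-p)S(\sigma),
\end{align}
where $S$ is the von Neumann entropy.

We work with the fidelity $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$ and the squared Bures distance $b:=2(1-F)$. The proof of \eqref{eq:main} uses the following three facts and no other outside result.
\begin{itemize}
\item[(F1)] Multiplicativity: $F(\rho^{\otimes n},\sigma^{\otimes n})=F(\rho,\sigma)^n$.
\item[(F2)] The Fuchs--van de Graaf inequalities \cite{FG}: $1-E_1\le F\le\sqrt{1-E_1^2}$.
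\item[(F3)] The Fuchs--Caves formula \cite{FC}: $b(\rho,\sigma)=\max\sum_y(\sqrt{P_y}-\sqrt{Q_y})^2$, where the maximum is over finite POVMs $\{M_y\}$, and $P_y=\tr M_y\rho$, $Q_y=\tr M_y\sigma$.
\end{itemize}
A channel followed by a measurement is a measurement, so (F3) also shows that channels cannot increase $b$.

\section{Sample complexity without privacy}

The two statements in this section are standard up to constants, see \cite{HT,CDL,CHR}. We include their proofs.

\begin{lemma}\label{lem:compare}
For any two states, $T^2\le b(\rho,\sigma)\le\Hel(\rho\|\sigma)$.
\end{lemma}
\begin{proof}
By (F2), $T^2\le1-F^2\le2(1-F)$. Next let $\{M_y\}$ attain the maximum in (F3). Since $(P_y-\gamma Q_y)_+\le\tr M_y(\rho-\gamma\sigma)_+$, we have $\sum_y(P_y-\gamma Q_y)_+\le E_\gamma(\rho\|\sigma)$, and likewise with the states exchanged. Insert these bounds in \eqref{eq:H} and use
\[
 \frac12\int_1^\infty\gamma^{-3/2}(u-\gamma v)_+\,d\gamma=\big((\sqrt u-\sqrt v)_+\big)^2\qquad(u,v\ge0).
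\]
This gives $\Hel(\rho\|\sigma)\ge\sum_y(\sqrt{P_y}-\sqrt{Q_y})^2=b(\rho,\sigma)$.
\end{proof}

\begin{proposition}\label{prop:SC}
Let $p\in(0,\frac12]$, $t\in(0,1)$ and $L\ge1$. Then
\begin{align}
 \SC\big(\rho,\sigma,p,p(1-t)\big)&\ge\frac{2\big(1-\sqrt{1-t^2}\big)}{b(\rho,\sigma)},\label{eq:SClow}\\
 \SC\big(\rho,\sigma,p,(1-p)e^{-L}\big)&\le\frac{2L}{E_1(\rho\|\sigma)^2}.\label{eq:SCup}
\end{align}
\end{proposition}
\begin{proof}
Write $F=F(\rho,\sigma)$. If $n$ copies give error at most $p(1-t)$, then $E_1(\rho^{\otimes n}\|\sigma^{\otimes n})\ge t$ by \eqref{eq:pe}. Bernoulli's inequality, (F1) and (F2) give $1-n(1-F)\le F^n\le\sqrt{1-t^2}$, which is \eqref{eq:SClow}.

For \eqref{eq:SCup}, let $x=E_1(\rho\|\sigma)^2$ and $n=\lfloor2L/x\rfloor$. By \eqref{eq:pe}, (F1) and (F2), the error with $n$ copies is at most $(1-p)F^n\le(1-p)(1-x)^{n/2}$. Since $L\ge1$, we have $n\ge L(2-x)/x$. Also $-\log(1-x)=\sum_{k\ge1}x^k/k\ge\sum_{k\ge1}x^k/2^{k-1}=2x/(2-x)$. Hence $(1-x)^{n/2}\le e^{-L}$.
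\end{proof}

\section{Hypothesis testing under local differential privacy}

\subsection{Symmetric testing with uniform prior}

\subsubsection{Achievability}

As in \cite{CHR,NW}, we apply randomized response to the optimal single-copy test. Classically this is the binary mechanism of \cite{KOV}.

\begin{theorem}[Achievability]\label{thm:ach}
For $p\in(0,\frac12]$ and $L\ge1$,
\[
 \SC_\epsilon\big(\rho,\sigma,p,(1-p)e^{-L}\big)\le\frac{2L}{\kappa^2T^2}.
\]
The choice $p=\frac12$, $L=\log5$ is the upper bound in \eqref{eq:main}.
\end{theorem}
\begin{proof}
Let $Z=\operatorname{sign}(\rho-\sigma)$, so that $-I\le Z\le I$ and $\tr Z(\rho-\sigma)=2T$. Let $\cA$ output the outcome of the measurement $\{\frac12(I\pm\kappa Z)\}$. For every input, both outcome probabilities lie in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$, so $\cA\in\LDP_\epsilon$ by \eqref{eq:kappa}. Moreover $E_1(\cA(\rho)\|\cA(\sigma))=\kappa T$. Apply \eqref{eq:SCup} to the outputs.
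\end{proof}

\subsubsection{Optimality}

Privacy enters the converses only through the next lemma.

\begin{lemma}\label{lem:privacy}
Let $\cA\in\LDP_\epsilon$ and $\Delta:=\cA(\rho)-\cA(\sigma)$. Then, for every state $\omega$,
\begin{align}\label{eq:two}
 \|\Delta\|_1\le2\kappa T\qquad\text{and}\qquad\pm\Delta\le(e^\epsilon-1)\,T\,\cA(\omega).
\end{align}
\end{lemma}
\begin{proof}
The positive and negative parts of $\rho-\sigma$ both have trace $T$. Hence $\Delta=T(\tau_1-\tau_2)$, where $\tau_1,\tau_2$ are images of states under $\cA$. The inequality $\tau_1\le e^\epsilon\tau_2$ can be rearranged in two ways:
\[
 \tau_1-\tau_2\le\kappa(\tau_1+\tau_2),\qquad \tau_1-\tau_2\le(1-e^{-\epsilon})\tau_1.
\]
Both also hold with $\tau_1$ and $\tau_2$ exchanged. The first form gives $\pm\Delta\le\kappa T(\tau_1+\tau_2)$, and summing diagonal entries in an eigenbasis of $\Delta$ yields $\|\Delta\|_1\le2\kappa T$. The second form, together with $\tau_1,\tau_2\le e^\epsilon\cA(\omega)$, gives the other claim.
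\end{proof}

Multiplying the two bounds gives the main estimate.

\begin{proposition}\label{prop:key}
For every $\cA\in\LDP_\epsilon$,
\begin{align}\label{eq:key}
 b(\cA(\rho),\cA(\sigma))\le\frac{\kappa(e^\epsilon-1)}2\,T^2=\frac{\kappa^2}{1-\kappa}\,T^2.
\end{align}
\end{proposition}
\begin{proof}
Let $P,Q$ be the distributions attaining (F3) for $\cA(\rho),\cA(\sigma)$, and discard outcomes with $P_y=Q_y=0$. Lemma~\ref{lem:privacy}, with $\omega=\rho$ and $\omega=\sigma$, gives
\[
 \sum_y|P_y-Q_y|\le2\kappa T,\qquad |P_y-Q_y|\le(e^\epsilon-1)T\min\{P_y,Q_y\}.
\]
Since $(\sqrt{P_y}+\sqrt{Q_y})^2\ge4\min\{P_y,Q_y\}$,
\[
 b(\cA(\rho),\cA(\sigma))=\sum_y\frac{|P_y-Q_y|^2}{(\sqrt{P_y}+\sqrt{Q_y})^2}
 \le\frac{(e^\epsilon-1)T}{4}\sum_y|P_y-Q_y|\le\frac{\kappa(e^\epsilon-1)}2\,T^2.\qedhere
\]
\end{proof}

\begin{theorem}[Converse]\label{thm:conv}
For any two states,
\begin{align}
 \SC_\epsilon(\rho,\sigma,0.5,0.1)&\ge\frac85\,\frac{e^\epsilon+1}{(e^\epsilon-1)^2T^2},\label{eq:convT}\\
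 \SC_\epsilon(\rho,\sigma,0.5,0.1)&\ge\frac45\,\frac{\max\{1,(\frac3{5\kappa})^2\}}{\Hel(\rho\|\sigma)}\ge\frac{12}{25\,\kappa\Hel(\rho\|\sigma)}.\label{eq:convH}
\end{align}
\end{theorem}
\begin{proof}
Suppose that $n$ copies suffice with the channel $\cA\in\LDP_\epsilon$. By \eqref{eq:SClow} with $p=\frac12$ and $t=\frac45$,
\[
 n\,b(\cA(\rho),\cA(\sigma))\ge\tfrac45.
\]
Together with \eqref{eq:key}, this is \eqref{eq:convT}.

Now use Lemma~\ref{lem:compare}. For every $\kappa$ we have $b(\cA(\rho),\cA(\sigma))\le b(\rho,\sigma)\le\Hel(\rho\|\sigma)$. For $\kappa\le\frac35$, \eqref{eq:key} also gives $b(\cA(\rho),\cA(\sigma))\le\frac52\kappa^2T^2\le(\frac{5\kappa}3)^2\Hel(\rho\|\sigma)$. This proves the first inequality in \eqref{eq:convH}, and the second is $\max\{1,x^2\}\ge x$.
\end{proof}

Since $\frac85>\frac{16}{25}$ and $\frac{12}{25}>0.46>\frac12\log2.5$, the proof of \eqref{eq:main} is complete.

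\subsection{Symmetric testing with arbitrary prior}

Only the Jensen--Shannon term of \eqref{eq:prior} needs more work, and it follows the same pattern. Because it is an entropic quantity, we now also use textbook facts about entropy \cite{Wilde}: subadditivity of $S$, convexity and data processing for $D$, Pinsker's inequality $D\ge2E_1^2$, and operator monotonicity of the logarithm. We also use the Holevo bound combined with Fano's inequality. With $h$ the binary entropy, these give
\begin{align}\label{eq:fano}
 p_e(\rho,\sigma,p)\le\delta\le\tfrac12\quad\Longrightarrow\quad\JS_p(\rho\|\sigma)\ge h(p)-h(\delta).
\end{align}
The use of \eqref{eq:fano} below follows \cite{PJL,CHR}, and the step with the logarithm is that of \cite[Proposition 3.1]{AK}.

\begin{proposition}\label{prop:JS}
For every $\cA\in\LDP_\epsilon$, we have $\JS_p(\cA(\rho)\|\cA(\sigma))\le4\kappa^2\JS_p(\rho\|\sigma)$.
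\end{proposition}
\begin{proof}
For $\kappa\ge\frac12$ this follows from data processing. Let $\kappa<\frac12$, so that $e^\epsilon-1\le4\kappa$ by \eqref{eq:kappa}, and put $r=\cA(\rho)$, $s=\cA(\sigma)$. Lemma~\ref{lem:privacy} gives $r\le(1+4\kappa T)s$ and $s\le(1+4\kappa T)r$. Hence $r$ and $s$ have the same support, on which $\|\log r-\log s\|_\infty\le4\kappa T$. By convexity of $D$ and $\|r-s\|_1\le2\kappa T$,
\[
 \frac{\JS_p(r\|s)}{p(1-p)}\le D(r\|s)+D(s\|r)=\tr\big[(r-s)(\log r-\log s)\big]\le8\kappa^2T^2.
\]
On the other hand, Pinsker's inequality gives $\JS_p(\rho\|\sigma)\ge2p(1-p)^2T^2+2(1-p)p^2T^2=2p(1-p)T^2$.
\end{proof}

\begin{theorem}\label{thm:prior}
For $p\in(0,\frac12]$,
\[
 \max\left\{\frac3{16}\frac{p\log p^{-1}}{\kappa^2\JS_p(\rho\|\sigma)},\ \frac43\,\frac{e^\epsilon+1}{(e^\epsilon-1)^2T^2}\right\}
 \le\SC_\epsilon\Big(\rho,\sigma,p,\frac p4\Big)\le\frac{2\log(4/p)}{\kappa^2T^2}.
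\]
In particular, \eqref{eq:prior} holds.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:ach} with $L=\log(4/p)$. The second lower bound follows from \eqref{eq:key} and \eqref{eq:SClow} with $t=\frac34$, since $2-\frac{\sqrt7}2>\frac23$.

For the first, suppose that $n$ copies suffice with $\cA\in\LDP_\epsilon$, and put $r=\cA(\rho)$, $s=\cA(\sigma)$. Proposition~\ref{prop:JS}, subadditivity of $S$ in \eqref{eq:JS}, and \eqref{eq:fano} give in turn
\[
 4n\kappa^2\JS_p(\rho\|\sigma)\ge n\JS_p(r\|s)\ge\JS_p(r^{\otimes n}\|s^{\otimes n})\ge h(p)-h(p/4).
\]
On $[0,\frac12]$ the concave function $-(1-x)\log(1-x)$ lies between its chord $x\log2$ and its tangent $x$. Therefore
\[
 h(p)-h(p/4)\ge p\log\frac2p-\frac p4\Big(\log\frac4p+1\Big)=\frac34\,p\log\frac1p+\frac p4(\log4-1)\ge\frac34\,p\log\frac1p.\qedhere
\]
\end{proof}

\appendix
\section{On the statement for arbitrary priors}\label{app}

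This appendix is not used in the proofs.

\paragraph{The square.} Without the square on $e^\epsilon-1$, the second term of \eqref{eq:prior} would exceed $9/(16T^2)$ for every $\epsilon$. Take $p=\frac12$, $\rho=\operatorname{diag}(0.9,0.1)$ and $\sigma=\operatorname{diag}(1,0)$, so that $9/(16T^2)>56$. Measure $14$ copies in the standard basis and guess $\rho$ exactly when the second outcome occurs at least once. The error is $\frac12(0.9)^{14}<0.115<\frac p4$. Flipping each outcome with probability $1/(e^\epsilon+1)$ makes the measurement $\epsilon$-locally private, and by continuity the error stays below $\frac p4$ for large $\epsilon$. For such $\epsilon$ the sample complexity is at most $14$.

\paragraph{The range of $p$.} The lower bounds in \cite[Section 4.2]{CHR} are stated for $p\in(0,1)$, but their derivation uses $p\le\frac12$, as in \cite[Proposition 3.5]{CHR}. Some restriction is necessary: for $p\ge\frac45$, always guessing $\rho$ has error $1-p\le\frac p4$, whatever the states and $\epsilon$.

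\end{document}
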